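# Sharp Error Rates for Forward MDR-EFE Selection without the Regularity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** Forward selection based on regularized MDR-EFE estimators is known to reproduce the "oracle" set of factors from $N$ observations with probability $1-O(1/N)$, provided that the oracle never meets a tie. We determine how far this result extends when ties are allowed. The model, with finitely-valued factors and a non-binary response, is fixed, as is the number $K\ge2$ of cross-validation folds. The regularization parameters satisfy $\varepsilon_N\to0$ and $N\varepsilon_N^2\to\infty$. A necessary and sufficient condition is given for the error probability $e_N$ to tend to zero. Suppose in addition that $N\varepsilon_N^2/\log N\to\infty$. Then $e_N\to0$ implies $e_N=O(N^{-K/2})$, and a model with four factors has $e_N\sim\kappa N^{-K/2}$ with an explicit $\kappa>0$. In a second family of models, the upper limit of $\log e_N/\log N$ equals $-K-1/\mu$, where $\mu$ is the irrationality exponent of a parameter of the model. If the additional condition on $\varepsilon_N$ fails, no power rate is common to all models with $e_N\to0$. The proofs rest on counting solutions of linear equations in fractions whose denominators lie in short intervals.

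**Keywords:** feature selection; MDR-EFE method; forward selection; cross-validation; ties; sums of fractions; irrationality exponent

**MSC:** 62G20; 62H30; 60F99; 11D68

## 1. Introduction

A basic task of feature selection is to find a few factors, among $X_1,\dots,X_p$, that account for a random response $Y$. The MDR (Multifactor Dimensionality Reduction) method was proposed for this purpose in genetics [1]. Its version MDR-EFE (Error Function Estimation) compares collections of factors by cross-validated estimates of a prediction error [2]. Central limit theorems for these estimates were obtained in [3] for a binary response and in [4] for a non-binary one. Since exhaustive comparison is expensive, factors are often added one at a time, although this may miss the best collection [5]. The forward version of MDR-EFE was considered by Rakitko [6] for a known distribution and by Bulinski [7] for an unknown one.

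We work in the setting of [7]. The vector $X=(X_1,\dots,X_p)$ takes finitely many values. The response takes values in $\mathbb Y=\{-m,\dots,m\}$, $m\ge1$, and $\mathsf p_y:=\mathsf P(Y=y)>0$ for all $y\in\mathbb Y$. For $U\subset T:=\{1,\dots,p\}$ put $X_U=(X_i)_{i\in U}$. A set $U$ is *relevant* if $Y$ and $X$ are conditionally independent given $X_U$. A *model* is a law of $(X,Y)$ together with a number $r$, $1\le r<p$, for which a relevant set of cardinality $r$ exists. The quality of a prediction $f$ is measured by

$$\mathsf{Err}(f)=\sum_{y\in\mathbb Y}\mathsf E\big(|f(X)-y|\ \big|\ Y=y\big),$$

and $f^U$ denotes the optimal prediction from $X_U$ specified in Section 2.

Start from the empty set and, $r$ times, add the index that minimizes $\mathsf{Err}(f^U)$ for the enlarged set $U$, taking the smallest index in case of a tie. The result is the *oracle set* $T_r$. The same rule, applied to regularized $K$-fold estimates built from $N$ i.i.d. observations, gives a random set $S_r(N)$. We study

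$$e_N:=\mathsf P(S_r(N)\ne T_r).$$

A model is *regular* if the oracle's minimizer is unique at every step. Theorem 2 and formula (72) of [7] give $e_N=O(1/N)$ for regular models. That paper asks whether the deviation probabilities behind this bound decrease like $1/N$ or faster, and its Section 5 proposes to widen the conditions under which $e_N\to0$. For regular models a routine argument gives exponential decay (Remark 1). Regularity can fail, however, when two factors enter the law symmetrically, or when no remaining factor changes the prediction.

Our goal is to settle what happens for all models. Theorem 1 characterizes the relation $e_N\to0$. It also shows that, under the regularization of [7], this relation forces $e_N=O(N^{-K/2})$. Theorem 2 gives an example attaining this order. Thus the bound $O(1/N)$ holds whenever the procedure is consistent, and for $K=2$ it cannot be improved. Theorem 3 shows that a continuum of other exponents occurs, governed by Diophantine properties of the law. Theorem 4 shows that the strengthened regularization introduced in [7] is exactly what a common power bound requires.

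The limit law in Theorem 1 is a standard consequence of the central limit theorem, in the spirit of [3,4]. The rates need a different tool, because they come from exact equalities between sums of fractions with random denominators. Averaging ratios over folds is discussed in [8], and the mean squared error of cross-validation is studied in [9]. We are not aware of earlier results on the rates considered here.

Linear equations in fractions were treated by Blomer, Brüdern and Salberger [10], Shparlinski [11], and Bloom and Kuperberg [12]. For $s$ fractions with numerators and denominators of order $N$, Theorem 1 of [11] bounds the number of solutions by $N^{s+o(1)}$. Our variables lie in intervals of length $N^{1/2+o(1)}$, where that bound is trivial, so we prove an estimate for short intervals. We also use the classical observation that the square of the least common multiple of the reduced denominators divides their product; see Karatsuba [13] and Section 3.3 of [11].

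Section 2 reduces the estimators to linear forms. Section 3 bounds the probability of an exact tie. The main results are in Section 4, and Section 5 contains remarks. The counting lemma is proved in Appendix A.

## 2. Linearization of the Error Functional Estimators

The model and $K\ge2$ are fixed, and $N\to\infty$. Positive constants $c,C$ do not depend on $N$ and may change from line to line. A quantity is *negligible* if it is $O(N^{-a})$ for every $a>0$. The symbol $\sharp$ denotes cardinality.

Let $\mathcal E$ be the support of $(X,Y)$, and define $q\in\mathbb R^{\mathcal E}$ by $q(x,y)=\mathsf P(X=x\mid Y=y)$. For $v\in\mathbb R^{\mathcal E}$ and $z\in\mathbb Y$ set

$$\Lambda^U_z(x;v)=\sum_{(x',y)\in\mathcal E:\ x'_U=x_U}v(x',y)\big(\mathbb I\{y\le z\}-\mathbb I\{y>z\}\big).$$

The optimal prediction used in [7] is the smallest weighted median,

$$f^U(x)=\min\{z\in\mathbb Y:\Lambda^U_z(x;q)\ge0\}.$$

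Split the indices of the observations $(X^{(j)},Y^{(j)})$, $j\le N$, into folds $D_1,\dots,D_K$, the first $K-1$ of which have size $\lfloor N/K\rfloor$. Let $\overline D_k$ be the complement of $D_k$. With the convention $0/0=0$, put

$$\widehat q_W(x,y)=\frac{\sharp\{j\in W:X^{(j)}=x,\ Y^{(j)}=y\}}{\sharp\{j\in W:Y^{(j)}=y\}}.$$

In this notation the regularized estimators (17), (19) of [7] are

$$\widehat f^U_k(x)=\min\{z\in\mathbb Y:\Lambda^U_z(x;\widehat q_{\overline D_k})+\varepsilon_N\ge0\},$$

$$\widehat{\mathsf{Err}}(U)=\frac1K\sum_{k=1}^K\sum_{(x,y)\in\mathcal E}|\widehat f^U_k(x)-y|\,\widehat q_{D_k}(x,y).\tag{1}$$

Throughout the paper we assume, as in [4], that

$$\varepsilon_N\to0+,\qquad N\varepsilon_N^2\to\infty.\tag{2}$$

Given (2), the stronger condition (23) of [7], namely $N\varepsilon_N^2/\log(1/\varepsilon_N)\to\infty$, is equivalent to

$$N\varepsilon_N^2/\log N\to\infty.\tag{3}$$

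Indeed, both ratios tend to infinity along those $N$ for which $\varepsilon_N\ge N^{-1/4}$. For the remaining large $N$ one has $\frac14\log N\le\log(1/\varepsilon_N)\le\frac12\log N$.

Introduce linear forms with integer coefficients, a subspace and a random vector:

$$\ell_U(v)=\sum_{(x,y)\in\mathcal E}|f^U(x)-y|\,v(x,y),$$

$$\mathbb H=\Big\{h\in\mathbb R^{\mathcal E}:\sum_xh(x,y)=0\text{ for all }y\Big\},\qquad \widehat h_N=\frac1K\sum_{k=1}^K\widehat q_{D_k}-q.$$

Then $\mathsf{Err}(f^U)=\ell_U(q)$. For $h\in\mathbb H$, let $T_r(h)$ be obtained from the empty set in $r$ steps, each adding to the current set $U$ the index $i\notin U$ with the lexicographically smallest triple

$$\big(\ell_{U\cup\{i\}}(q),\ \ell_{U\cup\{i\}}(h),\ i\big).$$

In other words, $h$ is used to resolve the oracle's ties. Clearly $T_r(0)=T_r$, and $T_r(th)=T_r(h)$ for $t>0$.

**Lemma 1.** *Let $\Omega_N=\{\max_k\|\widehat q_{D_k}-q\|_\infty\le\varepsilon_N/\sharp\mathcal E\}$. The complement of $\Omega_N$ has probability at most $C\exp(-cN\varepsilon_N^2)$. For all large $N$, on $\Omega_N$ one has $\widehat h_N\in\mathbb H$ and $S_r(N)=T_r(\widehat h_N)$.*

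**Proof.** With probability at least $1-Ce^{-cN}$, every fold contains at least $cN$ observations of every class $\{Y=y\}$. Hoeffding's inequality, applied conditionally on the responses, now gives the first assertion.

On $\Omega_N$, for large $N$, every class occurs in every fold, so $\widehat h_N\in\mathbb H$. Each $\widehat q_{\overline D_k}(\cdot,y)$ is a convex combination of the vectors $\widehat q_{D_l}(\cdot,y)$, $l\neq k$. Hence

$$\Lambda^U_z(x;q)\le\Lambda^U_z(x;\widehat q_{\overline D_k})+\varepsilon_N\le\Lambda^U_z(x;q)+2\varepsilon_N.$$

There are finitely many numbers $\Lambda^U_z(x;q)$, so $\widehat f^U_k=f^U$ for all $U$ and $k$ when $N$ is large. Therefore $\widehat{\mathsf{Err}}(U)=\ell_U(q)+\ell_U(\widehat h_N)$. The last term is at most $2m\varepsilon_N$ in absolute value, which is eventually less than half of every positive difference $\ell_U(q)-\ell_V(q)$. Thus comparison of the estimates coincides with the lexicographic comparison. □

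**Remark 1.** Suppose only that $\varepsilon_N$ and all $\|\widehat q_{D_k}-q\|_\infty$ are below a sufficiently small constant $\delta$. Then $\widehat f_k^U(x)$ is still a weighted median for $q$, though possibly not the smallest one. Hence $|\widehat{\mathsf{Err}}(U)-\mathsf{Err}(f^U)|\le C\delta$, and Hoeffding's inequality gives $e_N\le Ce^{-cN}$ in every regular model.

## 3. Probability of an Exact Tie between Estimators

We use the following classical facts; see, e.g., [14].

- A sum of $n$ i.i.d. non-degenerate variables takes each value with probability at most $Cn^{-1/2}$.
- If the summands are integer-valued with span 1, mean $a$ and variance $\sigma^2$, then the sum equals an integer $t$ with probability $(2\pi n\sigma^2)^{-1/2}\exp\{-(t-na)^2/(2n\sigma^2)\}+o(n^{-1/2})$, uniformly in $t$.
- By Stirling's formula, a multinomial vector with $n$ trials and $d$ fixed positive cell probabilities takes each value with probability at most $Cn^{-(d-1)/2}$. Each admissible value within $O(\sqrt n)$ of its mean has probability at least $cn^{-(d-1)/2}$.

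Put $R=\sqrt N\log N$. We write $A\lesssim B$ if $A=O(N^\delta B)$ for every $\delta>0$.

Fix $s\in\mathbb N$ and positive numbers $c_1,\dots,c_s$, all of whose ratios belong to $\{1,\sqrt2,1/\sqrt2\}$. Let $\mathcal V$ be the set of vectors $\nu=(\nu_1,\dots,\nu_s)$ of *pairwise distinct* integers with $|\nu_i-c_iN|\le R$. For $\nu\in\mathcal V$ define

$$\Gamma(\nu)=\frac{\nu_1\cdots\nu_s}{\operatorname{lcm}(\nu_1,\dots,\nu_s)}.$$

Let $\rho(\nu)$ be the largest number of integer solutions $(a_1,\dots,a_s)$ of

$$\frac{a_1}{\nu_1}+\dots+\frac{a_s}{\nu_s}=t\tag{4}$$

in a product of $s$ intervals of length $2R$. The maximum is taken over all such products and all real $t$.

**Lemma 2.** *For large $N$, the inequality $\Gamma(\nu)\le N^{1/4}$ implies $\rho(\nu)\le1$. Moreover, uniformly in $1\le\Delta\le R$,*

$$\sum_{\nu\in\mathcal V:\ \Gamma(\nu)>\Delta}\rho(\nu)\lesssim\frac{R^s}{\Delta}.\tag{5}$$

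The proof is given in Appendix A.

**Lemma 3.** *Let $\ell$ be a linear form on $\mathbb R^{\mathcal E}$ with integer coefficients that does not vanish identically on $\mathbb H$. Then*

$$\sup_{t\in\mathbb R}\mathsf P\big(\ell(\widehat h_N)=t\big)=O(N^{-K/2}).$$

**Proof.** *Step 1.* Let $u(x,y)$ be the coefficients of $\ell$. For some $y_0$, the variable $u(X,y_0)$ is non-degenerate given $Y=y_0$. Let $\nu_k$ be the number of observations of class $y_0$ in $D_k$, and let $A_k$ be the sum of $u(X^{(j)},y_0)$ over them. Let $\mathcal G$ be the $\sigma$-algebra generated by all responses and by the observations of the other classes. The event in question has the form

$$\sum_{k=1}^KA_k/\nu_k=t',$$

where $t'$ is $\mathcal G$-measurable.

Group together the folds with equal $\nu_k$. This gives a partition $\mathcal P$ of $\{1,\dots,K\}$ into $s$ blocks, with distinct denominators $\nu^*=(\nu_1^*,\dots,\nu_s^*)$. Let $A_i^*$ be the sum of the $A_k$ over the $i$-th block. The equation becomes (4) for $A^*$ and $\nu^*$.

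By Hoeffding's inequality, outside an event of negligible probability we have $|\nu_k-\mathsf p_{y_0}N/K|\le R$ and $|A_i^*-\mathsf E(A_i^*\mid\mathcal G)|\le R$ for all $k$ and $i$. We count only such values. Given $\mathcal G$, the $A_i^*$ are independent sums of at least $cN$ i.i.d. non-degenerate variables. So the conditional probability of the event is at most $CN^{-s/2}\rho(\nu^*)$.

*Step 2.* Fix $\mathcal P$. The $\nu_k$ are independent binomial variables, so each value of $(\nu_1,\dots,\nu_K)$ has probability at most $CN^{-K/2}$. By (5), the contribution of the case $\Gamma(\nu^*)>N^{1/4}$ is

$$\lesssim N^{-K/2}N^{-s/2}R^sN^{-1/4}\lesssim N^{-K/2-1/4}.\tag{6}$$

In the opposite case $\rho(\nu^*)\le1$. The $K-s$ equalities among the $\nu_k$ prescribed by $\mathcal P$ hold with probability at most $CN^{-(K-s)/2}$, so this case contributes at most $CN^{-K/2}$. Summation over the finitely many partitions completes the proof. □

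## 4. Forward Selection in Models with Ties

Call $h\in\mathbb H$ *generic* if $\ell_U(h)\ne\ell_V(h)$ whenever $\ell_U-\ell_V$ does not vanish identically on $\mathbb H$. The non-generic vectors form a finite union of hyperplanes of $\mathbb H$.

Let $Z$ be a centered Gaussian vector in $\mathbb H$ with independent blocks $Z(\cdot,y)$ and

$$\operatorname{cov}\big(Z(x,y),Z(x',y)\big)=\mathsf p_y^{-1}\,q(x,y)\big(\mathbb I\{x=x'\}-q(x',y)\big).$$

It has a positive density on $\mathbb H$. (If $\mathbb H=\{0\}$, the zero vector is generic and $Z=0$.)

**Theorem 1.** *Let (2) hold. For every model and every $S\subset T$ with $\sharp S=r$,*

$$\mathsf P(S_r(N)=S)\to\mathsf P(T_r(Z)=S).$$

*In particular, $e_N\to0$ if and only if*

$$T_r(h)=T_r\quad\text{for all generic }h\in\mathbb H.\tag{7}$$

*If (3) also holds, then there are three possibilities.*

1. *If $S=T_r(h)$ for a generic $h$, then $\mathsf P(S_r(N)=S)$ has a positive limit.*
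2. *If $S=T_r(h)$ for some $h\in\mathbb H$ but for no generic one, then $\mathsf P(S_r(N)=S)=O(N^{-K/2})$. This probability is at least $cN^{-K(\sharp\mathcal E-1)/2}$ for infinitely many $N$.*
3. *If $S\neq T_r(h)$ for all $h\in\mathbb H$, then $\mathsf P(S_r(N)=S)$ is negligible.*

*Consequently, under (2) and (3), the relation $e_N\to0$ implies $e_N=O(N^{-K/2})$.*

**Proof.** *Step 1.* The multinomial central limit theorem and the independence of the folds give $\sqrt N\,\widehat h_N\,\mathbb I\{\Omega_N\}\to Z$ in distribution. The map $T_r(\cdot)$ is locally constant at generic points, and $Z$ is generic almost surely. Lemma 1 and the continuous mapping theorem give the stated limit. Since $Z$ has a positive density, this limit is positive exactly in case 1. Criterion (7) follows.

Under (3), the complement of $\Omega_N$ has negligible probability, which settles case 3. In case 2, on $\Omega_N$ the event $S_r(N)=S$ requires $\widehat h_N$ to be non-generic. Lemma 3, applied to the finitely many forms $\ell_U-\ell_V$, gives the upper bound.

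*Step 2.* It remains to prove the lower bound in case 2. Let $S=T_r(h_0)$. Define an affine subspace $\mathcal A\subset\mathbb R^{\mathcal E}$ by the equations $\sum_xv(x,y)=1$, $y\in\mathbb Y$, together with $\ell_U(v)=\ell_V(v)$ for all pairs such that $\ell_U-\ell_V$ vanishes at both $q$ and $h_0$.

This subspace contains $q+th_0$ for all real $t$, and its equations have integer coefficients. It therefore contains a rational point, with common denominator $d$, say, and its direction space is spanned by integer vectors. So for every multiple $g$ of $d$, each point of $\mathcal A$ is within $C/g$ of $\mathcal A\cap g^{-1}\mathbb Z^{\mathcal E}$.

Choose $v$ in the latter set within $C/g$ of $q+\tau h_0/g$. If the constant $\tau$ is large enough, then every form $\ell_U-\ell_V$ vanishing at $q$ has the same sign (positive, negative or zero) at $v-q$ as at $h_0$. Hence $T_r(v-q)=S$.

Take $N=Kg^2$ and integers $u_y$ with sum $g$ and $|u_y-\mathsf p_yg|\le1$. The numbers $gu_yv(x,y)$ are integers with sum $g^2$, and they differ from $g^2\mathsf P(X=x,Y=y)$ by $O(g)$. For large $g$, with probability at least $cg^{-K(\sharp\mathcal E-1)}$ they are the cell counts in every fold. Then $\widehat q_{D_k}=v$ for all $k$. Since $\|v-q\|_\infty=O(N^{-1/2})=o(\varepsilon_N)$, Lemma 1 gives $S_r(N)=S$. □

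We now construct two models with $p=4$ and $r=3$. In both, the loss of factor 2 is the average of the losses of factors 3 and 4, so factor 2 can be chosen first only in an exact tie.

Fix $m\ge1$, positive probabilities $\mathsf p_y$, and $\alpha\in(0,1/8]$. Given $Y=y$, let a vector $\zeta\in\mathbb Y^4$ take each exceptional value listed below with probability $\alpha$, and equal $(y,y,y,y)$ otherwise. There are no exceptional values for $|y|>1$.

| | $y=-1$ | $y=0$ | $y=1$ |
|---|---|---|---|
| Model I | none | $(1,0,0,0)$, $(0,1,1,1)$ | $(0,0,-1,1)$, $(0,0,1,-1)$ |
| Model II | $(0,0,-1,1)$ | $(1,0,0,0)$, $(0,1,1,1)$ | $(0,0,-1,1)$ |

Let $J$ be uniform on $\{1,2,3\}$ and let $\eta,\eta'$ be uniform on $\mathbb Y$, with $J,\eta,\eta',(\zeta,Y)$ independent. Set $X_i=(J,X_i')$, where

$$(X_1',X_2',X_3',X_4')=\begin{cases}\zeta,&J=1,\\(\eta,\,0,\,\eta+Y,\,\eta-Y),&J=2,\\(\eta,\,0,\,\eta',\,Y-\eta-\eta'),&J=3.\end{cases}$$

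In the last two lines, addition is modulo $2m+1$ with representatives in $\mathbb Y$. These lines are standard secret-sharing schemes (cf. [15]). Write $\ell_i=\ell_{\{i\}}$ and

$$\Theta_N=\{\ell_3(\widehat h_N)=\ell_4(\widehat h_N)\}.$$

**Lemma 4.** *In both models $T_3=\{1,3,4\}$, and this is the only relevant set of cardinality 3. Under (2) and (3),*

$$e_N=\big(\tfrac12+O(N^{-1/2})\big)\,\mathsf P(\Theta_N)+\text{a negligible term}.$$

**Proof.** Put $S=\{1,3,4\}$. Since $\zeta_2=(\zeta_3+\zeta_4)/2$, the factor $X_2$ is a function of $(X_3,X_4)$. So $S$ is relevant.

Given $J=2$, any two factors from $S$ determine $Y$, because $2m+1$ is odd, while a single one is independent of $Y$. Given $J=3$, the three factors determine $Y$, while any two are independent of it. Without information, the optimal prediction is $0$ and its error is $\sum_y|y|=m(m+1)$. Thus, for nonempty $U$,

$$3\,\mathsf{Err}(f^U)=\gamma(U)+m(m+1)\big(\mathbb I\{\sharp(U\cap S)<2\}+\mathbb I\{\sharp(U\cap S)<3\}\big),\tag{8}$$

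where $\gamma(U)$ is the least error of a prediction from $\zeta_U$.

For all $i$ and $z$ one has

$$\mathsf P(\zeta_i=z\mid Y=z)\ge1-2\alpha>4\alpha\ge\sum_{y\ne z}\mathsf P(\zeta_i=z\mid Y=y).$$

Hence $f^{\{i\}}(X)=\zeta_i\,\mathbb I\{J=1\}$, and the table gives $\gamma(\{i\})=3\alpha$ for each $i$. In particular, $0\le\gamma(U)<1$ for nonempty $U$.

By (8), $S$ is the unique minimizer of the error among three-element sets. Every relevant set attains the minimal error, so no other three-element set is relevant. Also by (8), all four factors are tied at the first step, and a first choice from $S$ is followed by the other two elements of $S$. Thus $T_3=S$, and $T_3(h)\ne S$ exactly when index 2 is chosen first. The table gives $\ell_2=(\ell_3+\ell_4)/2$, so this happens exactly when

$$\ell_3(h)=\ell_4(h)\quad\text{and}\quad\ell_1(h)>\ell_2(h).$$

The form $\ell_3-\ell_4$ involves only the classes $\pm1$. The form $\ell_1-\ell_2$ has coefficients $+1$ and $-1$ at two equiprobable points of class $0$, and no other nonzero coefficients. Condition on all responses and on the observations outside class $0$. This determines whether $\Theta_N$ occurs, while $(\ell_1-\ell_2)(\widehat h_N)$ has a symmetric conditional law. Its atom at zero is $O(N^{-1/2})$ if $D_1$ contains at least $cN$ observations of class $0$, and the latter condition fails with negligible probability. It remains to apply Lemma 1. □

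**Theorem 2.** *Let (2) and (3) hold. In Model I, put $v=\mathsf p_1(1-\mathsf p_1)$ and $\lambda=\sqrt{3(1-\mathsf p_1)/(2\alpha)}$. Then*

$$e_N\sim\frac12\left(\frac{K}{2\pi vN}\right)^{K/2}\sum_{\mathcal P}\ \prod_{B\in\mathcal P}\frac{\lambda}{\sharp B},$$

*where the sum is over all partitions of $\{1,\dots,K\}$. In particular, for $K=2$ one has $Ne_N\to\lambda(2\lambda+1)/(4\pi v)>0$.*

**Proof.** Use the notation of the proof of Lemma 3 with $\ell=(\ell_3-\ell_4)/2$ and $y_0=1$. Then $\Theta_N=\{\sum_kA_k/\nu_k=0\}$. The summands of $A_k$ equal $\pm1$ with probability $\alpha/3$ each and equal $0$ otherwise. They are centered, with span 1 and variance $\sigma^2=2\alpha/3$.

For a partition $\mathcal P$, let $F_{\mathcal P}$ be the event that within each block the $\nu_k$ coincide and the $A_k$ sum to zero. Clearly $F_{\mathcal P}\subset\Theta_N$. Conversely, if $\Gamma(\nu^*)\le N^{1/4}$, then Lemma 2 shows that the zero vector is the only solution of $\sum_ia_i/\nu_i^*=0$ in $[-R,R]^s$. Together with (6), this gives

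$$\mathsf P\Big(\Theta_N\setminus\bigcup_{\mathcal P}F_{\mathcal P}\Big)=o(N^{-K/2}).$$

Let $\mathcal P\ne\mathcal P'$. Interchanging them if necessary, we may assume that some block of $\mathcal P'$ meets two blocks of $\mathcal P$. If $\mathcal P$ has $s$ blocks, then $F_{\mathcal P}\cap F_{\mathcal P'}$ requires that the $\nu_k$ take at most $s-1$ distinct values and that $s$ conditionally independent sums vanish. Its probability is therefore $O(N^{-(K-s+1)/2}N^{-s/2})=o(N^{-K/2})$. Hence

$$\mathsf P(\Theta_N)=\sum_{\mathcal P}\mathsf P(F_{\mathcal P})+o(N^{-K/2}).$$

Put $n=N/K$. By the local limit theorem, the $\nu_k$ in a block of size $j$ coincide with probability asymptotic to $j^{-1/2}(2\pi vn)^{-(j-1)/2}$. Given a common value within $R$ of $\mathsf p_1n$, the block sum vanishes with probability asymptotic to $(2\pi j\mathsf p_1n\sigma^2)^{-1/2}$. The product of these expressions is $(\lambda/j)(2\pi vn)^{-j/2}$. Different blocks are independent, so Lemma 4 yields the result. □

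The *irrationality exponent* of an irrational number $\alpha$ is the supremum $\mu$ of those $\mu'$ for which $|\alpha-a/b|\le b^{-\mu'}$ has infinitely many rational solutions. It is unchanged when $\alpha$ is multiplied by a nonzero rational. It equals 2 for almost all $\alpha$, and its range is $[2,\infty]$; see [16]. We put $1/\infty=0$.

**Theorem 3.** *Let (2) and (3) hold. In Model II, let $\mathsf p_1=\sqrt2\,\mathsf p_{-1}$, and let $\alpha$ be irrational with irrationality exponent $\mu$. Then*

$$\limsup_{N\to\infty}\frac{\log e_N}{\log N}=-K-\frac1\mu.$$

*Thus every number in $[-K-\frac12,-K]$ is this upper limit for some model.*

**Proof.** Let $\nu_k$ and $\nu_k'$ count the observations of classes $1$ and $-1$ in $D_k$. Let $A_k$ and $A_k'$ count those among them with $J=1$ and the exceptional value of $\zeta$. Given the responses, the latter counts are independent binomial variables with success probability $\beta=\alpha/3$, and

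$$\Theta_N=\Big\{\sum_kA_k/\nu_k=\sum_kA_k'/\nu_k'\Big\}.$$

By Lemma 4, it suffices to prove the assertion for $\mathsf P(\Theta_N)$.

*Step 1: the lower bound.* Let $1<\mu'<\mu$. There are fractions $a/b$ with arbitrarily large $b$ such that $|K\beta-a/b|\le b^{-\mu'}$. Set $n=\lfloor b^{2\mu'}\rfloor\ge b^2$ and $N=Kn$.

There are at least $n/b^2$ pairs $(\nu,\nu')$ of multiples of $b$ lying within $\sqrt n$ of $\mathsf p_1n$ and $\mathsf p_{-1}n$, respectively. For each pair consider the event

$$\nu_k=\nu,\ \ \nu_k'=\nu'\ \text{ for all }k,\qquad\sum_kA_k=\frac{a\nu}b,\qquad\sum_kA_k'=\frac{a\nu'}b.$$

These events are disjoint and contained in $\Theta_N$. The two prescribed sums are integers within $\sqrt n$ of their conditional means, so each event has probability at least $cn^{-K}n^{-1}$. Therefore $\mathsf P(\Theta_N)\ge cn^{-K}b^{-2}\ge cN^{-K-1/\mu'}$ for infinitely many $N$.

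*Step 2: reduction of the upper bound to counting.* Outside an event of negligible probability, all $\nu_k$ and $\nu_k'$ are within $R$ of $\mathsf p_1N/K$ and $\mathsf p_{-1}N/K$, respectively. These two ranges are disjoint for large $N$.

Group the $2K$ denominators into $s$ blocks of equal values, and fix the resulting partition. Each block belongs to a single class. Let $j_i$ be the size of the $i$-th block, $\nu_i^*$ its denominator, and $a_i$ the sum of its numerators. After discarding another event of negligible probability, $\Theta_N$ becomes

$$\sum_{i=1}^s\pm\frac{a_i}{\nu_i^*}=0,\qquad\nu^*\in\mathcal V,\qquad|a_i-j_i\beta\nu_i^*|\le R,\tag{9}$$

with fixed signs. Each value of the vector of $2K$ denominators has probability at most $CN^{-K}$; here we use $\mathsf p_0>0$. Each value of $(a_1,\dots,a_s)$ has conditional probability at most $CN^{-s/2}$. It is thus enough to show that (9) has $\lesssim R^sN^{-1/\mu}$ solutions $(\nu^*,a)$.

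By (5), the number of solutions with $\Gamma(\nu^*)>R$ is $\lesssim R^{s-1}$. This is acceptable because $\mu\ge2$.

*Step 3: solutions with $\Gamma(\nu^*)\le R$.* Let $b_i$ be the denominator of $a_i/\nu_i^*$ in lowest terms. By (9), $b_i$ divides $\operatorname{lcm}(b_l:l\ne i)$. This has two consequences. First,

$$b_i\le\gcd\big(\nu_i^*,\operatorname{lcm}(\nu_l^*:l\ne i)\big)\le\Gamma(\nu^*)\le R.$$

Second, each prime power dividing $L:=\operatorname{lcm}(b_1,\dots,b_s)$ divides at least two of the $b_i$. Hence $b_1\cdots b_s\ge L^2$.

Given $b_i$, there are $O(R/b_i)$ choices of its multiple $\nu_i^*$. There are $O(1+R^2/N)\lesssim1$ choices of a fraction with denominator $b_i$ within $CR/N$ of $j_i\beta$. So a given vector $(b_1,\dots,b_s)$ accounts for $\lesssim R^s/L^2$ solutions.

Write $L=b_1l$. An integer $n$ has $O(n^\delta)$ divisors for each $\delta>0$ (Theorem 315 of [17]). As $L\le R^s$, there are $\lesssim1$ vectors $(b_1,\dots,b_s)$ with given $b_1$ and $l$. The number of solutions is therefore

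$$\lesssim R^s\sum_{b\in\mathcal B}\sum_{l\ge1}(bl)^{-2}\lesssim R^s\sum_{b\in\mathcal B}b^{-2},$$

where $\mathcal B$ is the set of denominators $b\le R$ of reduced fractions within $CR/N$ of $j_1\beta$.

If $\mu<\infty$, each $b\in\mathcal B$ satisfies $b^{-\mu-\delta}=O(R/N)$ for every $\delta>0$, and so $b^{-2}\lesssim N^{-1/\mu}$. For $\mu=\infty$ the last bound is trivial. Distinct fractions with denominators in $[B,2B)$ differ by at least $(2B)^{-2}$, so $\mathcal B$ has $O(1+B^2R/N)$ elements in this range. Summing over dyadic $B$, we get

$$\sum_{b\in\mathcal B}b^{-2}\lesssim N^{-1/\mu}+R/N\lesssim N^{-1/\mu}.$$

This proves the upper bound. □

Finally, condition (3) cannot be weakened in the last assertion of Theorem 1.

**Theorem 4.** *Let (2) hold and (3) fail. For every $\delta>0$ there is a model with $p=2$ and $r=1$ in which $e_N\to0$, but $e_N\ge N^{-\delta}$ for infinitely many $N$.*

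**Proof.** There is a constant $C_0$ such that $N\varepsilon_N^2\le C_0\log N$ for infinitely many $N$. Choose the law of $Y$ with $\mathsf p_1<\delta/(7C_0)$, and let $\chi$ be uniform on $\{0,1\}$ and independent of $Y$. Set

$$X_1=Y\,\mathbb I\{Y\ne1\},\qquad X_2=\big(X_1,\ \chi\,\mathbb I\{X_1=0\}\big).$$

The set $\{1\}$ is relevant, and $f^{\{1\}}(X)=f^{\{2\}}(X)=X_1$. Hence $T_1(h)=\{1\}$ for all $h$, and $e_N\to0$ by Theorem 1.

With probability tending to one, all classes occur in all folds, and the number $\nu_k$ of observations of class 1 in each $D_k$ lies between $\mathsf p_1N/(2K)$ and $2\mathsf p_1N/K$. Condition on such responses. Let $u_{k,y}$ be the frequency of $\chi=1$ in class $y$ of fold $k$, and suppose that

$$u_{k,0}\le\tfrac12,\qquad u_{k,1}>\tfrac12+\varepsilon_N,\qquad k=1,\dots,K.\tag{10}$$

The same inequalities then hold for every $\overline D_k$. For large $N$, on $\{X_1=0\}$ the prediction $\widehat f_k^{\{1\}}$ equals $0$ and the prediction $\widehat f_k^{\{2\}}$ equals $\chi$. Elsewhere both are exact. Thus

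$$\widehat{\mathsf{Err}}(\{2\})=\frac1K\sum_k(u_{k,0}+1-u_{k,1})<1=\widehat{\mathsf{Err}}(\{1\}),$$

and $S_1(N)=\{2\}$.

By Stirling's formula, $\log\mathsf P(\mathrm{Bin}(\nu,\frac12)>\nu(\frac12+\varepsilon))\sim-2\nu\varepsilon^2$ when $\varepsilon\to0$ and $\nu\varepsilon^2\to\infty$. So, for large $N$ in the chosen sequence, (10) has conditional probability at least

$$2^{-K}\prod_ke^{-3\nu_k\varepsilon_N^2}\ge2^{-K}N^{-6\mathsf p_1C_0}\ge2^{-K}N^{-6\delta/7}.$$

The assertion follows. □

## 5. Concluding Remarks

Condition (7) is the exact replacement for regularity in Theorem 2 of [7]. For a given law, checking it amounts to solving finitely many systems of strict linear inequalities. Under (2) and (3), the best exponent common to all models satisfying (7) is $K/2$.

The dependence on $K$ arises because the class probabilities in (1) are estimated separately in each test fold. Suppose they are estimated from the whole sample instead, and $K$ divides $N$. Then the tie in Model I becomes $\sum_kA_k=0$, and the error probability has order $N^{-1/2}$.

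Our lower bounds concern the procedure of [7], not all estimators of $T_r$. For example, one could regard as tied all candidates whose estimates are within $4m\varepsilon_N$ of the minimum. By the proof of Lemma 1, this modified rule returns $T_r$ on $\Omega_N$ for large $N$, in every model.

The constants in our bounds depend on the model, and the examples use at least three response values. We have not treated sharpness for a binary response, nor determined the whole set of possible exponents.

## Appendix A. Proof of Lemma 2

**Proof.** For nonempty $I\subset\{1,\dots,s\}$ put $\Gamma_I=\prod_{i\in I}\nu_i/\operatorname{lcm}(\nu_i:i\in I)$.

*Step 1.* For any numbering of the coordinates, set $M_1=1$, $M_i=\operatorname{lcm}(\nu_1,\dots,\nu_{i-1})$ and $g_i=\gcd(\nu_i,M_i)$. Then $g_1\cdots g_i=\Gamma_{\{1,\dots,i\}}$.

Suppose that two solutions $a,a'$ of (4) agree in all coordinates after the $i$-th. Subtracting the equations and multiplying by $M_i$, we see that $M_i(a_i-a_i')/\nu_i$ is an integer. So $\nu_i/g_i$ divides $a_i-a_i'$. Choosing $a_s,\dots,a_1$ in turn, we obtain

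$$\rho(\nu)\le\prod_{i=1}^s\Big(1+\Big\lfloor\frac{2Rg_i}{\nu_i}\Big\rfloor\Big)\lesssim\prod_{i=1}^s\Big(1+\frac{g_i}R\Big).\tag{A1}$$

Since $g_i\le\Gamma(\nu)$ and $RN^{1/4}=o(N)$, the first assertion of the lemma follows.

Fix $\nu_1,\dots,\nu_{i-1}$ and a power of two $G$ with $1\le G\le CN$. The number $M_i$ has $\lesssim1$ divisors, and a divisor $g$ has at most $1+2R/g$ multiples in the range of $\nu_i$. Therefore

$$\sum_{\nu_i:\ G\le g_i<2G}\Big(1+\frac{g_i}R\Big)\lesssim\Big(1+\frac RG\Big)\Big(1+\frac GR\Big)\le2\Big(\frac RG+\frac GR\Big).\tag{A2}$$

This bound is uniform in $\nu_1,\dots,\nu_{i-1}$. In particular, the sum over all $\nu_i$ is $\lesssim R$.

*Step 2.* Let $\Gamma(\nu)>\Delta$. Choose an inclusion-minimal set $I$ with $\Gamma_I>\Delta$, and put $j=\sharp I$. Then $j\ge2$. We claim that if $j\ge3$, then

$$\Gamma_I\le\Gamma_{I\setminus\{i\}}^3\quad\text{for some }i\in I.\tag{A3}$$

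Indeed, a power of a prime that divides exactly $u\ge2$ of the numbers $\nu_i$, $i\in I$, contributes $u-1$ to the exponent of that prime in $\Gamma_I$. Its contribution to the exponent in $\prod_{i\in I}\Gamma_{I\setminus\{i\}}$ is

$$u(u-2)+(j-u)(u-1)=j(u-1)-u\ge(j-2)(u-1).$$

Prime powers with $u\le1$ contribute to neither. Hence $\prod_{i\in I}\Gamma_{I\setminus\{i\}}\ge\Gamma_I^{j-2}$, and (A3) follows because $(j-2)/j\ge1/3$.

There are boundedly many choices of $I$ and $i$. We fix one and renumber the coordinates so that $I=\{1,\dots,j\}$ and, if $j\ge3$, $i=j$. Summing (A1) over $\nu_s,\dots,\nu_{j+1}$ gives a factor $\lesssim R^{s-j}$. It remains to show that the sum of $\prod_{i\le j}(1+g_i/R)$ over the corresponding vectors $(\nu_1,\dots,\nu_j)$ is $\lesssim R^j/\Delta$.

*Step 3: the case $j\ge3$.* Restrict each $g_i$ to a dyadic range $[G_i,2G_i)$. There are $O(\log^jN)$ choices of ranges. Put $Q=G_1\cdots G_{j-1}$. The minimality of $I$, the inequality $\Gamma_I>\Delta$ and (A3) give, respectively,

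$$Q\le\Delta\le R,\qquad 2^jQG_j>\Delta,\qquad G_j\le4^jQ^2.$$

In particular, $G_i\le R$ for $i<j$. Applying (A2) successively to $\nu_j,\dots,\nu_1$, we find that the sum is

$$\lesssim\frac{R^{j-1}}Q\Big(\frac R{G_j}+\frac{G_j}R\Big)\lesssim\frac{R^j}\Delta+R^{j-2}Q\le\frac{2R^j}\Delta.$$

*Step 4: the case $j=2$.* Now $g_1=1$ and $g_2=\gcd(\nu_1,\nu_2)>\Delta$. By (A2), the pairs with $g_2\le2R$ contribute $\lesssim R^2/\Delta$.

Let $g_2>2R$. Since $\nu_1\ne\nu_2$, we have $|\nu_1-\nu_2|>2R$, so $c_1\ne c_2$. Thus $\vartheta:=c_1/c_2$ is $\sqrt2$ or $1/\sqrt2$. Write $\nu_1/\nu_2=a/b$ in lowest terms. Then $b=\nu_2/g_2\le CR$ and

$$c\,b^{-2}\le|a/b-\vartheta|\le CR/N,$$

where the left inequality holds because $\vartheta$ is a quadratic irrational.

Such fractions with $B\le b<2B$ can therefore exist only if $B^2R/N\ge c$. They are $(2B)^{-2}$-separated, so their number is $O(B^2R/N)$. Each of them arises from $O(R/B)$ pairs $(\nu_1,\nu_2)$, and for these pairs $1+g_2/R=O(R/B)$. Each dyadic range of $b$ thus contributes $O(R^3/N)\lesssim R\le R^2/\Delta$. Summation over the $O(\log N)$ ranges proves (5). □
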